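\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{One Expectation Shows That\\ Preferent Compression Bounds Are Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm that compresses its data can be certified without a test set. For compressions with the \emph{preference} property, Campi and Garatti bounded the probability that a new sample changes the compression, and Paccagnan and Tirlea showed that the confidence of this bound cannot be raised. We obtain both facts by computing the expectation of one random variable in two ways. The two computations give two inequalities, which together are the bound. For a threshold compression of uniform samples both are equalities, and tightness follows. The proof is self-contained, uses no duality or recursion, and needs no separate treatment of distributions with atoms.
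\end{abstract}

\section{Introduction}

A risk certificate bounds the probability that a model learned from data fails on a new input. Sample compression, which originates with Littlestone and Warmuth \cite{LW}, extracts such a certificate from the number of samples needed to reproduce the model. The certificates improve markedly if deleting unselected samples never affects the selection. This property is called \emph{stability} in \cite{BHMZ} and \emph{preference} in \cite{CG}, and it is used in scenario optimization \cite{wait}, Pick-to-Learn \cite{P2L} and support vector methods \cite{BHMZ}.

\medskip
For preferent compressions, the reference bound is that of Campi and Garatti \cite[Thm 4]{CG}, proved by infinite-dimensional duality. Paccagnan and Tirlea \cite{PT} showed that its worst-case confidence is exactly the nominal one. They first reprove the bound for atomless distributions, through a recursion on a triangular array of probabilities, and reach general distributions by enlarging the sample space and building a second compression. They then analyze an order-statistics example through a second array and dominated convergence.

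Calafiore has since found the worst-case error probability of every nondecreasing risk curve for LP-type decision rules \cite[Thm 1]{Cal1}. That result goes through a finite-population limit, and its value on the Campi--Garatti curve is identified by means of a polynomial program \cite[Sec.~3.2]{Cal1}. The same curve also gives simultaneous confidence bands, by reduction to an auxiliary compression \cite{Cal2,XLP}, and the confidence of the band in \cite[Thm 1]{Cal2} is attained.\footnote{Our account of \cite{Cal1,Cal2,XLP} relies on the statements and proof outlines in their opening sections.} These works widen the scope of the result. Our question concerns its proof:

\begin{center}
\emph{Can one short computation give both the bound and its tightness?}
\end{center}

We show that it can, and prove the theorem of \cite{PT} in full. There are two simplifications.

First, we split the dataset at random into a retained part and a held-out part, and attach a weight to the event that the retained part contains the compression. Averaging this weight over the split, and then separately over the held-out samples, proves the bound. This replaces the array and its recursion. It also removes the reduction to atomless distributions, since repeated samples only strengthen the inequality we need.

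Second, tightness becomes the equality case of this computation, so the law of the compression size in the example is never needed. We describe the example by counting, which lets one equivalence replace the sorting, tie-breaking and case analysis. We also vary its confidence parameter where \cite{PT} shifts its thresholds. The violation probability is then known exactly, and no convergence theorem is used.

\medskip
Several ingredients are borrowed. On at most $N$ samples, our compression is the unshifted one of \cite{PT}. The counting description of its stopping rule appears in \cite[Sec.~3]{Cal1}. The uniform average over subsample sizes is already in \cite{CG,PT}. Treating samples outside a stable compression as a test set is the idea of \cite{BHMZ}, and Berger \cite{Berger} gave an elementary proof of a related bound for compressions of bounded size. Double counting over a random subsample is classical in computational geometry \cite{CS,GW}. The closest instance we know is \cite[eq.~(8)]{Cal1}, where a single sample is held out. What we add is the weighted split \eqref{eq:Y}, which carries both halves of the theorem.

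\medskip\noindent
\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting and states the bound. Section~\ref{sec:main} gives the theorem, the construction and the idea of the proof. The complete proof is in Section~\ref{sec:proof}, and relies on no cited result.

\section{Preliminaries: Preferent Compressions and Their Certificate}
\label{sec:prelim}

The setting is that of \cite{CG,PT}. Let $\bm z_1,\dots,\bm z_N$, with $N\ge1$, be independent samples with a common distribution $\pp$ on a space $\mathcal Z$, and let $\bm D=\{\bm z_1,\dots,\bm z_N\}$. Collections of samples are finite multisets: inclusion and cardinality respect multiplicities, and $\cup$ adds them. Boldface marks random quantities, which are assumed measurable as in \cite{PT}.

\subsection{Compression and preference}

\begin{definition}[Preferent compression]
A \emph{compression} $c$ selects from each finite multiset $U$ a sub-multiset $c(U)\subseteq U$. It is \emph{preferent} if
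\[
c(U)\subseteq V\subseteq U\quad\Longrightarrow\quad c(V)=c(U).
\]
\end{definition}

\subsection{Change of compression and the Campi--Garatti bound}

\begin{definition}[Probability of change of compression]
For a fixed multiset $U$ and a new sample $\bm z\sim\pp$, put
\[
\phi(U)=\pp\big\{c(c(U)\cup\{\bm z\})\neq c(U)\big\}.
\]
\end{definition}

Note that $\phi(U)$ depends on $U$ only through $c(U)$. Given $\delta\in(0,1)$, set $\eps(N,N,\delta)=1$, and for $0\le k<N$ let $\eps(k,N,\delta)$ be the solution $\eps\in(0,1)$ of
\begin{equation}\label{eq:cal}
\binom Nk(1-\eps)^{N-k}=\frac\delta N\sum_{m=k}^{N-1}\binom mk(1-\eps)^{m-k}.
\end{equation}
Existence and uniqueness are checked at the start of Section~\ref{sec:proof}. The following bound is half of the main result, and we prove it in Section~\ref{sec:bound}.

\begin{proposition}[{Campi and Garatti \cite[Thm 4]{CG}}]\label{prop:CG}
For every distribution $\pp$ and every preferent compression $c$,
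\[
\pp\big\{\phi(\bm D)\le\eps(|c(\bm D)|,N,\delta)\big\}\ge1-\delta.
\]
\end{proposition}

\section{Main result: The confidence cannot be raised}
\label{sec:main}

\begin{theorem}[Paccagnan and Tirlea \cite{PT}]\label{thm:main}
For all $N\ge1$ and $\delta\in(0,1)$,
\[
\inf_{\pp,\ c\text{ preferent}}\ \pp\big\{\phi(\bm D)\le\eps(|c(\bm D)|,N,\delta)\big\}=1-\delta.
\]
\end{theorem}

The infimum is approached by the compressions $c_\gamma$ below. We will see that, for each $\gamma<\delta$, the probability in the theorem is exactly $1-\gamma$.

\begin{construction}\label{con}
Let $\pp$ be uniform on $[0,1]$ and let $\gamma\in(0,1)$. Put $t_k=\eps(k,N,\gamma)$ for $k<N$, and $t_k=1$ for $k\ge N$. Write $U_{\le t}$ for the multiset of elements of $U$ that are at most $t$, and define
\[
\kappa(U)=\min\big\{k\ge0:\ |U_{\le t_k}|\le k\big\},
\qquad
c_\gamma(U)=U_{\le t_{\kappa(U)}}.
\]
The minimum exists because $k=|U|$ qualifies.
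\end{construction}

\noindent\textbf{Proof Sketch.}
Hold out $r$ samples, and suppose that the others still contain the compression, whose size is $k$. By preference, no held-out sample changes the compression of the retained ones. If the probability of change is at least $\eps=\eps(k,N,\delta)$, this is a coincidence of probability at most $(1-\eps)^r$. A bet that pays $(1-\eps)^{-r}$ on the coincidence is therefore worth at most $1$. For a suitable random choice of the held-out samples, equation \eqref{eq:cal} says that the bet pays at least $1/\delta$ on average on each dataset that reaches the bound. Such datasets thus have probability at most $\delta$. For Construction~\ref{con}, neither estimate loses anything.

\section{Proof of the main result}
\label{sec:proof}

For $S\subseteq\{1,\dots,N\}$, write $D_S$ for the multiset $\{z_i:i\in S\}$. Independently of the data, draw $m$ uniformly from $\{0,\dots,N-1\}$, and let $\bm S$ be a uniformly random $m$-element subset of $\{1,\dots,N\}$. In particular, $|\bm S|<N$ always.

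Given $m\ge k$, the set $\bm S$ contains a fixed set $I$ of $k$ indices with probability $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$. Hence, for $|I|=k<N$ and $t\in[0,1)$,
\begin{equation}\label{eq:g}
g_k(t):=\ee\left[\frac{\one\{I\subseteq\bm S\}}{(1-t)^{N-|\bm S|}}\right]
=\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-t)^{m-N},
\end{equation}
and equation \eqref{eq:cal} reads $g_k(\eps)=1/\delta$. The function $g_k$ increases continuously and strictly from $g_k(0)\le1$ to $\infty$, so there is exactly one solution. Enlarging $I$ can only decrease the expectation in \eqref{eq:g}. It follows that, for $k<N$,
\begin{equation}\label{eq:mono}
\eps(k,N,\delta)\ \text{ is nondecreasing in $k$ and strictly decreasing in $\delta$.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:CG}}
\label{sec:bound}

Write $\eps_k=\eps(k,N,\delta)$ and $\bm k=|c(\bm D)|$, and consider the event
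\[
B=\{\bm k<N\ \text{ and }\ \phi(\bm D)\ge\eps_{\bm k}\}.
\]
Since $\eps_N=1$, it contains the event $\{\phi(\bm D)>\eps_{\bm k}\}$, so it is enough to show $\pp(B)\le\delta$. Define
\begin{equation}\label{eq:Y}
\bm Y=\frac{\one\{c(\bm D)\subseteq\bm D_{\bm S}\}}{(1-\eps_{\bm k})^{N-|\bm S|}}\quad\text{on }B,
\qquad\qquad \bm Y=0\quad\text{outside }B.
\end{equation}

\medskip\noindent
\textbf{First relation (averaging over the split).}
\begin{equation}\label{eq:first}
\ee[\bm Y\mid\bm z_1,\dots,\bm z_N]\ \ge\ \one_B/\delta.
\end{equation}
Outside $B$ both sides vanish. For a dataset in $B$, with $|c(D)|=k$, choose a set $I$ of $k$ indices such that $D_I=c(D)$. Then $I\subseteq\bm S$ implies $c(D)\subseteq D_{\bm S}$, so the left side is at least $g_k(\eps_k)=1/\delta$.

\medskip\noindent
\textbf{Second relation (averaging over the held-out samples).}
\begin{equation}\label{eq:second}
\ee[\bm Y\mid\bm S,(\bm z_i)_{i\in\bm S}]\ \le\ 1.
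\end{equation}
Fix $S$ and $(z_i)_{i\in S}$, and put $T=c(D_S)$ and $k=|T|\le|S|<N$. Suppose that $\bm Y\neq0$. Then $c(\bm D)\subseteq D_S\subseteq\bm D$, and preference gives $c(\bm D)=T$. Consequently
\[
\bm Y=(1-\eps_k)^{-(N-|S|)},\qquad
\phi(D_S)\ge\eps_k,\qquad
c(T\cup\{\bm z_i\})=T\ \text{ for all }i\notin S.
\]
The second statement holds because $\phi(D_S)=\phi(\bm D)$ and $B$ occurs. The third is preference again, applied to $c(\bm D)\subseteq T\cup\{\bm z_i\}\subseteq\bm D$.

If $\phi(D_S)<\eps_k$, then $\bm Y$ therefore vanishes for all values of the held-out samples. Otherwise, the $N-|S|$ events $\{c(T\cup\{\bm z_i\})=T\}$ are independent, and each has probability $1-\phi(D_S)\le1-\eps_k$. So $\bm Y$ takes its only nonzero value with probability at most $(1-\eps_k)^{N-|S|}$, which proves \eqref{eq:second}.

\medskip\noindent
\textbf{Proof of the bound.} Taking expectations in the two relations gives
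\begin{equation}\label{eq:chain}
\pp(B)/\delta\ \le\ \ee[\bm Y]\ \le\ 1,
\end{equation}
and hence $\pp(B)\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:CG}, the infimum is at least $1-\delta$. For the reverse inequality we use Construction~\ref{con}. Part~(i) shows that $c_\gamma$ is preferent and finds its probability of change, Part~(ii) checks equality in \eqref{eq:chain}, and Part~(iii) concludes.

\medskip\noindent
\textbf{Part (i).} The thresholds $t_k$ are nondecreasing by \eqref{eq:mono}. Let $U$ be any finite multiset and let $k=\kappa(U)$. By definition $|c_\gamma(U)|\le k$, and if $k\ge1$, minimality gives $|c_\gamma(U)|\ge|U_{\le t_{k-1}}|>k-1$. Thus $|c_\gamma(U)|=\kappa(U)$. Moreover, for every finite multiset $V$,
\begin{equation}\label{eq:equiv}
c_\gamma(V)=c_\gamma(U)\quad\Longleftrightarrow\quad V_{\le t_k}=U_{\le t_k}.
\end{equation}
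Indeed, each side forces $\kappa(V)=k$: the left by comparing cardinalities, and the right because $V_{\le t_j}=U_{\le t_j}$ for all $j\le k$. Once $\kappa(V)=k$, the two sides are the same statement.

Every $V$ with $c_\gamma(U)\subseteq V\subseteq U$ satisfies the right side of \eqref{eq:equiv}, so $c_\gamma$ is preferent. The multiset $V=c_\gamma(U)\cup\{z\}$ satisfies it exactly when $z>t_k$, so
\begin{equation}\label{eq:phi}
\phi(U)=t_{|c_\gamma(U)|}.
\end{equation}

\medskip\noindent
\textbf{Part (ii).} Apply Section~\ref{sec:bound} to $c=c_\delta$. Here $t_k=\eps_k$, so $B=\{\bm k<N\}$ by \eqref{eq:phi}.

The first relation holds with equality. The samples are almost surely distinct, and then $c(D)\subseteq D_{\bm S}$ is equivalent to $I\subseteq\bm S$.

The second relation also holds with equality. With $S$, $T$ and $k<N$ as in its proof, all held-out samples exceed $\eps_k$ with probability $(1-\eps_k)^{N-|S|}$. When they do, \eqref{eq:equiv} with $U=D_S$ and $V=\bm D$ gives $c(\bm D)=T\subseteq D_S$. Then $B$ occurs and $\bm Y=(1-\eps_k)^{-(N-|S|)}$.

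Hence \eqref{eq:chain} gives $\pp(B)=\delta$. Since $\delta$ was arbitrary,
\begin{equation}\label{eq:exact}
\pp\{|c_\gamma(\bm D)|<N\}=\gamma\qquad\text{for every }\gamma\in(0,1).
\end{equation}

\medskip\noindent
\textbf{Part (iii).} Take $c=c_\gamma$ with $0<\gamma<\delta$. If $\bm k<N$, then \eqref{eq:phi} and \eqref{eq:mono} give
\[
\phi(\bm D)=\eps(\bm k,N,\gamma)>\eps(\bm k,N,\delta).
\]
If $\bm k=N$, then $\phi(\bm D)\le1=\eps(N,N,\delta)$. Therefore, by \eqref{eq:exact},
\[
\pp\big\{\phi(\bm D)\le\eps(|c_\gamma(\bm D)|,N,\delta)\big\}=1-\gamma.
\]
The infimum of $1-\gamma$ over $\gamma<\delta$ is $1-\delta$, which proves the theorem. \qed

\begin{remark}
A family of compressions is unavoidable, because the infimum is never attained. To see this, repeat Section~\ref{sec:bound} with $B$ replaced by $\{\phi(\bm D)>\eps_{\bm k}\}$. Now $\bm Y\ne0$ forces $\phi(D_S)>\eps_k$, and at least one sample is held out, so \eqref{eq:second} is strict. Hence $\pp\{\phi(\bm D)>\eps_{\bm k}\}<\delta$ for every distribution and every preferent compression.
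\end{remark}

\end{document}
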